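\documentclass{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\DLL}{D_{\mathrm{LL}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Memory Kernels for Self-fictitious-play\\ in Potential Monotone Ergodic Mean-field Games}
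\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In self-fictitious-play (SFP), one player responds optimally to an exponentially weighted average of her own past positions. Bai, Lauri\`ere, Ren and Wang proved that, for a class of ergodic mean-field games on the torus with convex cylindrical potentials, the stationary law of SFP is within $O(\sqrt\lambda)$ of the Nash equilibrium, where $1/\lambda$ is the length of the memory. We determine all probability densities of bounded variation that can replace the exponential weight. If the Laplace transform of the weight is a quotient of two Bernstein functions, the estimate holds in every game of their class, and we compute the first-order term of the Lasry--Lions divergence. For every other weight we construct a smooth game of the same class, with quadratic cost, in which the stationary law of the state stays at a positive distance from the equilibrium as $\lambda\to0$. Sliding windows and some oscillating weights are of the first kind. Double exponential smoothing is of the second kind, and so is the exponential rule when an arbitrarily small fraction of the observations is delayed by one memory length. The counterexample is a travelling wave that the noise starts more easily than it stops.
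\end{abstract}

\section{Introduction}

A mean field game (MFG) describes a large population of similar players through its distribution. An equilibrium is a distribution that is reproduced by the optimal response to it \cite{LL,HMC}. Learning procedures approach this fixed point by responding to a belief and then revising the belief. In fictitious play, the revision uses the distribution of the whole population \cite{CH}. Self-fictitious-play, introduced by Bai, Lauri\`ere, Ren and Wang \cite{BLRW}, uses only the trajectory of one player.

This paper asks how that player may weigh her past. For the games considered in \cite{BLRW} and weights of bounded variation, we give a complete answer.

\medskip
\noindent\textbf{Self-fictitious-play for ergodic MFGs.}
Let $H$ be the Hamiltonian of the game, and let $u^m$ solve the ergodic Hamilton--Jacobi--Bellman (HJB) equation with the population frozen at $m$. The dynamics of \cite{BLRW} is
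\[
dX_t=H_p\bigl(X_t,\nabla u^{m_t}(X_t)\bigr)\,dt+\sqrt2\,dW_t,
\qquad
dm_t=\lambda(\delta_{X_t}-m_t)\,dt .
\]
The interaction is assumed to derive from a convex function of finitely many moments of $m$. It is proved there that the process has a unique invariant law. Under this law, the mean Lasry--Lions divergence from the equilibrium feedback is $O(\lambda)$, and the Wasserstein error is $O(\sqrt\lambda)$.

\medskip
\noindent\textbf{From exponential forgetting to general memory.}
In the stationary regime, the belief above is the case $k(s)=e^{-s}$ of
\begin{equation}\label{eq:belief}
m_t=\int_0^\infty \lambda k(\lambda s)\,\delta_{X_{t-s}}\,ds .
\end{equation}
Other probability densities $k$ describe a sliding window, power-law forgetting, delayed observations, or a second smoothing of the belief. The classical self-interacting diffusions of \cite{BLR} weigh the whole past equally. Weighted occupation measures are treated in \cite{DJL} under a dissipativity condition on the coefficients. For mean-field Langevin dynamics with convex interactions of arbitrary strength, \cite{DRSW} uses the exponential weight and presents this choice as a convenience. The proof of the error bound in \cite{BLRW}, however, rests on a stationarity identity that comes from the differential equation for $m_t$, and a general kernel has no such equation.

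\medskip
\noindent\textbf{Multipliers and maximum principles.}
As $\lambda\to0$, the belief follows a Volterra equation whose nonlinearity is the gradient of a concave function composed with the gradient of a convex one. Feedback loops with one monotone nonlinearity are classically studied with the multipliers of Zames and Falb \cite{ZF}, and our positive result applies their correlation inequality to each of the two gradients. In discrete time, Seiler and Carrasco \cite{SC} and Kharitenko and Scherer \cite{KS} use duality to turn the absence of a multiplier into a nonlinearity with periodic orbits or large gain. These are the closest precedents we know for our negative result. The link between maximum principles and Markovian potential kernels goes back to Hunt \cite{Hunt}. Kernels whose Laplace transform is the reciprocal of a Bernstein function appear in the work of Kingman \cite{Kingman} and of Cl\'ement and Nohel \cite{CN}.

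\medskip
\noindent\textbf{Our contribution: a dichotomy for memory kernels.}
Let $k$ be a probability density of bounded variation on $[0,\infty)$. We prove that exactly one of the following holds.
\begin{enumerate}
\item The Laplace transform of $k$ is a quotient of two Bernstein functions. Then the bounds $O(\lambda)$ and $O(\sqrt\lambda)$ recalled above hold for every stationary regime, in every game satisfying the assumptions of \cite{BLRW}. The divergence has exact order $\lambda$ unless the best response has zero derivative at the equilibrium.
\item In each dimension $d\ge1$ there is a smooth game satisfying those assumptions, independent of $\lambda$, in which the stationary law of $X_t$ stays away from the equilibrium as $\lambda\to0$.
\end{enumerate}
The second case contains kernels arbitrarily close to $e^{-s}$ for which the equilibrium of every game in the class is linearly stable.

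A periodic orbit of the Volterra equation would not prove the second statement, since the stationary law could still concentrate at a stable equilibrium. We therefore construct a convex potential with a travelling wave that is stable under small errors. We then show that the noise starts this wave at a smaller exponential cost than it needs to stop it. This comparison is in the spirit of Freidlin and Wentzell \cite{FW}, but we carry it out directly with Girsanov's formula.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:pre} fixes the class of games and the conditions on the kernel. Section~\ref{sec:main} states the estimates, the lower bound and the dichotomy. Section~\ref{sec:ex} applies the criterion to concrete memory rules. The theorems are proved in Section~\ref{sec:proofs}, and three auxiliary lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

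\subsection{Ergodic MFGs with convex cylindrical potentials}

The state space is $\T^d=\R^d/\mathbb Z^d$. A player controls $dX_t=\alpha_t\,dt+\sqrt2\,dW_t$ and minimizes the long-run average of $c(X_t,\alpha_t)+f(m,X_t)$. We work under the hypotheses of \cite{BLRW}.

\begin{assum}[Class of games]\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] $f(m,x)=\nabla\Phi(\langle\ell,m\rangle)\cdot\ell(x)$, where $\ell\in C^2(\T^d;\R^D)$ and $\Phi\in C^2(\R^D)$ is convex.
\item[(ii)] $c\in C^2(\T^d\times\R^d)$ and, for some $C>0$ and $\theta_c\in(0,1)$,
\begin{gather*}
|c_x|\le C,\qquad C^{-1}\Id\le c_{\alpha\alpha}\le C\,\Id,\\
|c_{x\alpha}|\le C(1+|\alpha|)^{\theta_c},\qquad |c_{xx}|\le C(1+|\alpha|)^{1+\theta_c}.
\end{gather*}
\end{enumerate}
\end{assum}

Let $H(x,p)=\inf_\alpha(\alpha\cdot p+c(x,\alpha))$. We take from the standard theory \cite{LL,BLRW} that the game has a unique Nash equilibrium $(u^*,m^*)$, and that for each $\theta\in\R^d$ replaced by $\theta\in\R^D$ the equation
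\begin{equation}\label{eq:HJB}
\Delta u+H(x,\nabla u)+\theta\cdot\ell=G(\theta),\qquad \int_{\T^d}u\,dx=0,
\end{equation}
has a unique classical solution $(u_\theta,G(\theta))$. The constant $G(\theta)$ is the optimal ergodic cost. For $y\in\R^D$ we write
\[
u^y=u_{\nabla\Phi(y)},\qquad b(x,y)=H_p(x,\nabla u^y(x)),\qquad B(y)=\langle\ell,\widehat\rho_y\rangle ,
\]
where $\widehat\rho_y$ is the invariant law of $\Delta+b(\cdot,y)\cdot\nabla$. Thus $B$ is the best response expressed in moments. It takes values in the compact convex hull $\cY$ of $\ell(\T^d)$, and it fixes $y^*=\langle\ell,m^*\rangle$.

Put $\mathcal B(x,p,p')=H(x,p)-H(x,p')-H_p(x,p)\cdot(p-p')\ge0$. The \emph{Lasry--Lions divergence} of the belief $y$ is
\[
\DLL(y)=\int\mathcal B(x,\nabla u^*,\nabla u^y)\,dm^*+\int\mathcal B(x,\nabla u^y,\nabla u^*)\,d\widehat\rho_y .
\]
The following standard facts are proved in Appendix~\ref{app:br}.

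\begin{lem}[Best response]\label{lem:br}
Under Assumption~\ref{ass}, $G$ is concave and $C^2$, $B=\nabla G\circ\nabla\Phi$, and
\begin{equation}\label{eq:LL}
\DLL(y)=-\bigl(\nabla\Phi(y)-\nabla\Phi(y^*)\bigr)\cdot\bigl(B(y)-y^*\bigr).
\end{equation}
The drift $b$ is continuous, and it is Lipschitz in $y\in\cY$ uniformly in $x$. There is an $\R^D$-valued function $w(x,y)$ with
\begin{equation}\label{eq:poisson}
\Delta_x w+b\cdot\nabla_x w=B(y)-\ell(x).
\end{equation}
Both $u^y(x)$ and $w(x,y)$ are $C^2$ in $x$ and $C^1$ in $y$, with jointly continuous derivatives.
\end{lem}

We shall use the positive semidefinite matrices
\[
P=-\nabla^2G(\nabla\Phi(y^*)),\qquad Q=\nabla^2\Phi(y^*),\qquad
\Sigma=2\int(\nabla_xw\,\nabla_xw^\top)(x,y^*)\,m^*(dx).
\]
The derivative of $B$ at $y^*$ is $-PQ$.

\subsection{Self-fictitious play with a memory kernel}

\begin{defn}[Memory kernel]
A \emph{memory kernel} is a right-continuous probability density $k$ on $[0,\infty)$ of bounded variation. We extend it by zero to $\R$, and write $\TV(k)$ for the total variation of the extension.
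\end{defn}

With the belief \eqref{eq:belief} and $Y_t=\langle\ell,m_t\rangle$, SFP becomes
\begin{equation}\label{eq:SFP}
dX_t=b(X_t,Y_t)\,dt+\sqrt2\,dW_t,\qquad Y_t=\int_0^\infty\lambda k(\lambda s)\,\ell(X_{t-s})\,ds .
\end{equation}
A \emph{stationary regime} is a stationary weak solution $(X_t)_{t\in\R}$ of \eqref{eq:SFP}. We denote the law of $(X_0,Y_0)$ by $\rho_\lambda$, and its marginals by $\rho_\lambda^X$ and $\rho_\lambda^Y$. For $k(s)=e^{-s}$, this is the invariant law studied in \cite{BLRW}.

Stationary regimes exist for every kernel. Start from any continuous history on $(-\infty,0]$. Since the drift is bounded, Girsanov's theorem gives a unique weak solution, and the averages over $t\in[0,n]$ of the laws of $X_{t+\cdot}$ are tight on $C(\R;\T^d)$. The drift is continuous for locally uniform convergence of paths, so each limit point is a stationary regime. Our results hold for every choice of stationary regimes. They therefore also describe long-run averaged laws from any initial history.

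\subsection{Bernstein quotients and a maximum principle}

A \emph{Bernstein function} is a function of the form
\[
\phi(s)=q+\gamma s+\int_{(0,\infty)}(1-e^{-st})\,\Pi(dt),
\]
where $q,\gamma\ge0$ and $\Pi$ is a positive measure that integrates $\min(1,t)$. A finite pointwise limit on $(0,\infty)$ of Bernstein functions is a Bernstein function \cite[Chapter~3]{SSV}. For a memory kernel $k$ and a bounded Borel function $g$, set
\[
\widehat k(s)=\int_0^\infty e^{-st}k(t)\,dt,\qquad Kg(t)=\int_0^\infty k(s)\,g(t+s)\,ds .
\]
The function $Kg$ is continuous.

\begin{defn}
The kernel $k$ is a \emph{Bernstein quotient} if $\widehat k=\phi_2/\phi_1$ on $(0,\infty)$ for two nonzero Bernstein functions $\phi_1,\phi_2$. It satisfies the \emph{maximum principle} if
\begin{equation}\label{eq:MP}
\sup_{t\in\R}Kg(t)=\sup_{t\ge0}Kg(t)
\end{equation}
for every bounded Borel $g\ge0$ that vanishes on $(-\infty,0)$.
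\end{defn}

\begin{lem}[Duality]\label{lem:dual}
If $k$ satisfies the maximum principle, then for every $a>0$ there is a sub-probability measure $\nu_a$ on $[0,\infty)$ such that
\begin{equation}\label{eq:sweep}
k(a+t)\le(\nu_a*k)(t)\qquad\text{for all }t\ge0 .
\end{equation}
If such measures exist for all $a>0$, then $k$ is a Bernstein quotient.
\end{lem}

The proof is in Appendix~\ref{app:dual}.

\section{Main results}\label{sec:main}

\subsection{Distance to the Nash equilibrium for Bernstein quotients}

\begin{thm}\label{thm:good}
Let the memory kernel $k$ be a Bernstein quotient, and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item (Error bounds.) There is a constant $C$, depending on $k$ and the game, such that for all $\lambda\in(0,1]$ and all stationary regimes,
\begin{equation}\label{eq:rates}
\int\DLL\,d\rho_\lambda^Y\le C\lambda,\qquad
\cw_1\bigl(\rho_\lambda,m^*\otimes\rho_\lambda^Y\bigr)\le C\sqrt\lambda .
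\end{equation}
\item (First-order term.) There is a bounded integrable matrix function $\Lambda$ on $[0,\infty)$ with Laplace transform $\widehat k\,(\Id+\widehat k\,PQ)^{-1}$. Put $\mathcal C=\int_0^\infty\Lambda\Sigma\Lambda^\top dt$. As $\lambda\to0$,
\[
\frac1\lambda\,\E\bigl[(Y_0-y^*)(Y_0-y^*)^\top\bigr]\to\mathcal C,\qquad
\frac1\lambda\int\DLL\,d\rho_\lambda^Y\to\Tr(QPQ\,\mathcal C).
\]
The second limit is positive unless $PQ=0$.
\end{enumerate}
\end{thm}

\subsection{A lower bound for all other kernels}

By Lemma~\ref{lem:dual}, the next theorem covers every memory kernel that is not a Bernstein quotient.

\begin{thm}\label{thm:bad}
Let the memory kernel $k$ violate the maximum principle, and let $d\ge1$. There are $D\ge1$, a map $\ell\in C^\infty(\T^d;\R^D)$, a strongly convex $\Phi\in C^\infty(\R^D)$ and constants $c_0,\lambda_0>0$ with the following property. In the game with $c(x,\alpha)=\frac12|\alpha|^2$, every stationary regime with $\lambda\le\lambda_0$ satisfies
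\[
\cw_1\bigl(\rho_\lambda,m^*\otimes\rho_\lambda^Y\bigr)\ge\cw_1(\rho_\lambda^X,m^*)\ge c_0,
\qquad \int\DLL\,d\rho_\lambda^Y\ge c_0 .
\]
\end{thm}

\begin{cor}[Dichotomy]\label{cor:main}
For a memory kernel $k$ and any fixed $d\ge1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $k$ is a Bernstein quotient;
\item[(b)] the bounds \eqref{eq:rates} hold in every game satisfying Assumption~\ref{ass};
\item[(c)] in every such game, $\rho_\lambda^X\to m^*$ along some sequence of stationary regimes with $\lambda\to0$;
\item[(d)] $k$ satisfies the maximum principle;
\item[(e)] for each $a>0$, \eqref{eq:sweep} holds with some sub-probability measure $\nu_a$ on $[0,\infty)$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:good} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Theorem~\ref{thm:bad} gives (c)$\Rightarrow$(d). Lemma~\ref{lem:dual} gives (d)$\Rightarrow$(e)$\Rightarrow$(a).
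\end{proof}

\begin{rem}[Scope]
The error in Theorem~\ref{thm:bad} is present in the law of the state, so averaging the trajectory over a long time does not remove it. The game depends on $k$, and we give no bound on $D$ or on the strength of the interaction. Theorem~\ref{thm:good} identifies the order of the divergence, and makes no claim that the Wasserstein bound is attained. We do not extend the contractivity theorem of \cite{BLRW} to general kernels.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Kernels that learn the equilibrium}

\noindent\textbf{Nonincreasing kernels.}
If $k$ is nonincreasing, then \eqref{eq:sweep} holds with $\nu_a=\delta_0$. This includes the sliding window $\mathbf 1_{[0,1)}$ and the power laws $p(1+t)^{-1-p}$ for all $p>0$.

\medskip
\noindent\textbf{An oscillating kernel.}
Let $k(t)$ be proportional to $e^{-(1+\varepsilon)t}(\cosh t+\cos t)$, with $\varepsilon>0$. Then $1/\widehat k(s)$ is a positive multiple of
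\[
s+\varepsilon+1-(s+1+\varepsilon)^{-3}.
\]
This is a Bernstein function, because $(s+1+\varepsilon)^{-3}$ is the Laplace transform of a sub-probability density. For small $\varepsilon$ we have $k(\pi)<k(2\pi)$, so monotonicity of $k$ is not necessary.

\medskip
\noindent\textbf{The exponential kernel.}
For $k(t)=e^{-t}$ we get $\Lambda(t)=e^{-(\Id+PQ)t}$. The linear--quadratic model of \cite[Section~4.1]{BLRW} is set on the line, outside Assumption~\ref{ass}, but it offers a check of the formula. There $P=Q=1$ and $\Sigma=2$, so $\mathcal C=\frac12$. This agrees with the exact variance $\lambda/(2+2\lambda)$ of the belief.

\subsection{Kernels that fail}

The criterion implies a pointwise inequality, which is known for Kingman's $p$-functions \cite{Kingman}.

\begin{prop}\label{prop:nec}
A memory kernel that is a Bernstein quotient satisfies $k\le k(0)$ and
\begin{equation}\label{eq:kingman}
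k(0)\bigl(k(t+a)-k(t)\bigr)\le\bigl(k(0)-k(a)\bigr)\bigl(k(0)-k(t)\bigr),\qquad a>0,\ t\ge0 .
\end{equation}
In particular, it has no upward jump in $(0,\infty)$.
\end{prop}

\begin{proof}
By Corollary~\ref{cor:main}, \eqref{eq:sweep} holds. Let $\nu=\nu_a(\{0\})$. Taking $t=0$ gives $k(a)\le\nu k(0)\le k(0)$. Using this bound in \eqref{eq:sweep} gives $k(t+a)\le\nu k(t)+(1-\nu)k(0)$. Since $(1-\nu)k(0)\le k(0)-k(a)$, inequality \eqref{eq:kingman} follows. Its right-hand side tends to zero with $a$, uniformly in $t$.
\end{proof}

\noindent\textbf{Double exponential smoothing.}
The rule
\[
d\widetilde m_t=\lambda(\delta_{X_t}-\widetilde m_t)\,dt,\qquad dm_t=\lambda(\widetilde m_t-m_t)\,dt
\]
has kernel $k(t)=te^{-t}$. Since $k(0)=0$, Theorem~\ref{thm:bad} applies.

\medskip
\noindent\textbf{A small fraction of late observations.}
For $0<\varepsilon<\frac12$, the rule
\[
dm_t=\lambda\bigl((1-\varepsilon)\delta_{X_t}+\varepsilon\,\delta_{X_{t-1/\lambda}}-m_t\bigr)\,dt
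\]
has kernel $k(t)=(1-\varepsilon)e^{-t}+\varepsilon e^{1-t}\mathbf 1_{\{t\ge1\}}$. It tends to $e^{-t}$ in $L^1$ and in variation as $\varepsilon\to0$. It has an upward jump, so Theorem~\ref{thm:bad} applies for every such $\varepsilon$.

\medskip
Linearization at the equilibrium detects neither failure. The Laplace transforms are $(1+s)^{-2}$ and $(1-\varepsilon+\varepsilon e^{-s})/(1+s)$, and neither takes a negative real value on $\re s\ge0$. The eigenvalues of $PQ$ are nonnegative. Hence the characteristic function $\det(\Id+\widehat k(s)PQ)$ has no zero in that half-plane, for any game in the class.

\section{Proofs}\label{sec:proofs}

\subsection{An averaging estimate}

We use the slow time scale $x_t=X_{t/\lambda}$, $y_t=Y_{t/\lambda}$, $\overline W_t=\sqrt\lambda\,W_{t/\lambda}$. Then $y=k*\ell(x)$ takes values in $\cY$ and is Lipschitz with constant $C_Y=\|\ell\|_\infty\TV(k)$. It satisfies
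\begin{equation}\label{eq:noisy}
y=k*B(y)+k*n,\qquad n_t:=\ell(x_t)-B(y_t).
\end{equation}
We estimate the last term by the Poisson equation method of stochastic approximation \cite{BMP}.

\begin{lem}\label{lem:noise}
Let $\Gamma$ be an integrable matrix function of bounded variation on $[0,\infty)$. For any memory kernel and any stationary regime with $\lambda\le1$,
\[
\Bigl|(\Gamma*n)_0-\sqrt{2\lambda}\int_{-\infty}^0\Gamma(-t)\,\nabla_xw(x_t,y_t)\,d\overline W_t\Bigr|\le C\lambda ,
\]
where $C$ is deterministic and independent of $\lambda$. In particular, $\|(\Gamma*n)_0\|_{L^4}\le C\sqrt\lambda$.
\end{lem}

\begin{proof}
It\^o's formula and \eqref{eq:poisson} give
\[
n_t\,dt=-\lambda\,d\bigl(w(x_t,y_t)\bigr)+\lambda\,\nabla_yw\,\dot y_t\,dt+\sqrt{2\lambda}\,\nabla_xw\,d\overline W_t .
\]
Integrate against $\Gamma(-t)$. The first term is $O(\lambda)$ after an integration by parts, and the second is $O(\lambda)$ because $|\dot y|\le C_Y$. The Burkholder--Davis--Gundy inequality gives the moment bound.
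\end{proof}

\subsection{Proof of Theorem~\ref{thm:good}}

Write $\widehat k\,\phi_1=\phi_2$, where $\phi_i$ has parameters $(q_i,\gamma_i,\Pi_i)$. This identity extends to $\re s\ge0$ by analyticity and continuity. We shall use the following observation twice:
\begin{equation}\label{eq:lattice}
\text{if $\Pi_1,\Pi_2$ are carried by a common lattice $t_*\mathbb N$, then $\gamma_1+\gamma_2>0$.}
\end{equation}
Otherwise $\widehat k(1+2\pi ij/t_*)=\widehat k(1)>0$ for all integers $j$, against the Riemann--Lebesgue lemma.

\subsubsection{Stationary solutions of the averaged equation}

\begin{prop}\label{prop:rigid}
If a stationary continuous $\cY$-valued process satisfies $y=k*B(y)$ on $\R$, then $y\equiv y^*$ almost surely.
\end{prop}

\begin{proof}
\emph{Step 1: two correlation inequalities.}
Set $\theta_t=\nabla\Phi(y_t)$, $\theta^*=\nabla\Phi(y^*)$ and $z_t=\nabla G(\theta_t)$, so that $y=k*z$. All these paths are uniformly Lipschitz. Define
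\[
R(t)=\E\bigl[(\theta_0-\theta^*)\cdot(y^*-z_{-t})\bigr],\qquad\text{so that}\quad
KR(t)=\E\bigl[(\theta_0-\theta^*)\cdot(y^*-y_{-t})\bigr].
\]
By stationarity, a second difference of $R$ with step $h$ is, up to sign, the expected product of an increment of $\theta$ and an increment of $z$ over time $h$. It is therefore $O(h^2)$. Hence $R$ is $C^1$ with bounded derivative, and so is $KR$.

Stationarity, the concavity of $G$ and the convexity of $\Phi$ give, for all real $t$,
\begin{align*}
R(0)-R(t)&=\E[z_{-t}\cdot(\theta_0-\theta_{-t})]\ge\E[G(\theta_0)-G(\theta_{-t})]=0,\\
KR(0)-KR(t)&=\E[\theta_0\cdot(y_{-t}-y_0)]\le\E[\Phi(y_{-t})-\Phi(y_0)]=0 .
\end{align*}
In particular, $R'(0)=(KR)'(0)=0$. If a tangent plane of a differentiable convex function touches the graph at a second point, the gradients at the two points agree. So equality in either line implies $z_{-t}=z_0$ almost surely. Likewise $R(0)\ge0\ge KR(0)$ by monotonicity of the gradients, and if either number vanishes, then $z_0=y^*$ almost surely.

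\medskip
\noindent\emph{Step 2: the multiplier identity.}
For $\psi\in C^1([0,\infty))$ with $\psi$ and $\psi'$ bounded, put
\[
\mathcal A_i\psi=q_i\psi(0)-\gamma_i\psi'(0)+\int\bigl(\psi(0)-\psi(t)\bigr)\,\Pi_i(dt).
\]
We claim that $\mathcal A_1K\psi=\mathcal A_2\psi$. For $\psi(t)=e^{-st}$, this is $\widehat k(s)\phi_1(s)=\phi_2(s)$. The identity is preserved under bounded pointwise convergence of $(\psi,\psi')$. Approximation by polynomials in $e^{-t}$ extends it to compactly supported $\psi$, and a cutoff gives the general case.

By Step~1, each term of $\mathcal A_2R$ is nonnegative and each term of $\mathcal A_1KR$ is nonpositive. Hence all the terms vanish.

\medskip
\noindent\emph{Step 3: the case of equality.}
If $q_1+q_2>0$, then $z\equiv y^*$, and so $y\equiv y^*$. Suppose that $q_1=q_2=0$. Both $\Pi_i$ are carried by the closed subgroup
\[
\mathbb G=\{t\in\R: z_t=z_0\ \text{a.s.}\}.
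\]
Assume that $\mathbb G\ne\R$. Then $\mathbb G$ is discrete, so the measures $\Pi_i$ are finite. Since $\widehat k(s)\to0$ as $s\to+\infty$, we get $\gamma_2=0$. Thus $\Pi_2\ne0$, and $\mathbb G=t_*\mathbb Z$ with $t_*>0$. By \eqref{eq:lattice}, $\gamma_1>0$. Consequently $\widehat k(2\pi ij/t_*)=0$ for all integers $j\neq0$. The paths of $z$ are $t_*$-periodic, so $y=k*z$ is constant in time. Then so is $z$, a contradiction.

Hence $\mathbb G=\R$ and $y=z$. This gives $R(0)=KR(0)$, so both vanish and $y\equiv y^*$.
\end{proof}

\subsubsection{The resolvent and the error bounds}

\begin{proof}[Proof of Theorem~\ref{thm:good}]
\emph{Step 1: the linearized equation.}
We first show that $\widehat k(s)\notin(-\infty,0)$ when $\re s\ge0$. Suppose that $\widehat k(s)=-a<0$. Then $s\neq0$, and the Bernstein function $\phi=\phi_2+a\phi_1$ vanishes at $s$. This is impossible if $\re s>0$, since then $\re\phi(s)\ge\phi(\re s)>0$. If $s$ is purely imaginary, the real part of $\phi(s)=0$ shows that both $\Pi_i$ are carried by $(2\pi/|s|)\mathbb N$. The imaginary part then gives $\gamma_1=\gamma_2=0$, against \eqref{eq:lattice}.

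The matrix $A=PQ$ has nonnegative eigenvalues, so $\det(\Id+\widehat k(s)A)\neq0$ on $\re s\ge0$. The Paley--Wiener theorem \cite[Chapter~2, Theorem~4.1]{GLS} states that under this condition the resolvent $\mathsf r$, defined by $\mathsf r+\mathsf r*(kA)=kA$, is integrable on $[0,\infty)$. Then $\Lambda=k\,\Id-\mathsf r*k$ is integrable, has bounded variation, and has the stated Laplace transform.

Set $v=y-y^*$ and $N(y)=B(y)-y^*+A(y-y^*)$. Equation \eqref{eq:noisy} reads $v+(kA)*v=k*(N(y)+n)$. All terms are bounded, so
\begin{equation}\label{eq:res}
v=\Lambda*N(y)+\Lambda*n .
\end{equation}
Since $B$ is $C^1$, we can fix $\varepsilon_0>0$ such that
\begin{equation}\label{eq:small}
\|\Lambda\|_{L^1}|N(y)|\le\tfrac12|y-y^*|\qquad\text{whenever }|y-y^*|\le\varepsilon_0 .
\end{equation}

\medskip
\noindent\emph{Step 2: the only $\cY$-valued solution of $y=k*B(y)$ on $\R$ is $y^*$.}
These solutions form a shift-invariant set that is compact for locally uniform convergence. Let $y$ be one of them. By Proposition~\ref{prop:rigid}, the measures $\frac1j\int_{-j}^0\delta_{y_{t+\cdot}}\,dt$ converge to the Dirac mass at the constant path $y^*$.

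Given $\varepsilon\in(0,\varepsilon_0]$, choose $S$ with $\sup_\cY|N|\int_S^\infty|\Lambda|<\varepsilon/2$. There are arbitrarily negative times $t_0$ such that $|v|<\varepsilon$ on $[t_0-S,t_0]$. At a first time $t>t_0$ with $|v_t|=\varepsilon$, formulas \eqref{eq:res}, with $n=0$, and \eqref{eq:small} would give $|v_t|<\varepsilon$. Hence $|v|<\varepsilon$ on all of $\R$, and $v\equiv0$.

\medskip
\noindent\emph{Step 3: a moment bound.}
By Step~2 and compactness, there is an integer $j$ such that every $C_Y$-Lipschitz path $y:\R\to\cY$ with $\int_{-j}^j|y-k*B(y)|^4\,dt\le1/j$ satisfies $|v_0|\le\varepsilon_0$. In a stationary regime, Lemma~\ref{lem:noise} and Markov's inequality therefore give
\[
\PP(|v_0|>\varepsilon_0)\le2j^2\,\E|(k*n)_0|^4\le C\lambda^2 .
\]
From \eqref{eq:res}, \eqref{eq:small} and stationarity,
\[
\|v_0\|_{L^4}\le\|\Lambda\|_{L^1}\|N(y_0)\|_{L^4}+C\sqrt\lambda\le\tfrac12\|v_0\|_{L^4}+C\sqrt\lambda .
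\]
Thus $\|v_0\|_{L^4}\le C\sqrt\lambda$. By \eqref{eq:LL}, this proves the first bound in \eqref{eq:rates}.

For the second, let $h$ be $1$-Lipschitz on $\T^d$. Solve $\Delta\psi+b(\cdot,y^*)\cdot\nabla\psi=h-\langle h,m^*\rangle$, with $\|\nabla\psi\|_\infty\le C$ (see Appendix~\ref{app:br}). Stationarity gives $\E[\Delta\psi(X_0)+b(X_0,Y_0)\cdot\nabla\psi(X_0)]=0$. Hence $\cw_1(\rho^X_\lambda,m^*)\le C\,\E|v_0|$. Moving the second coordinate to $y^*$ in both measures, we obtain
\[
\cw_1(\rho_\lambda,m^*\otimes\rho_\lambda^Y)\le\cw_1(\rho_\lambda^X,m^*)+2\,\E|v_0|\le C\sqrt\lambda .
\]

\medskip
\noindent\emph{Step 4: the first-order term.}
For each $\varepsilon>0$ we have $|N(y)|\le\varepsilon|v|+C_\varepsilon|v|^2$ on $\cY$. So $\|N(y_0)\|_{L^2}=o(\sqrt\lambda)$, and $v_0=(\Lambda*n)_0+o(\sqrt\lambda)$ in $L^2$. By Step~3, $\rho_\lambda\to m^*\otimes\delta_{y^*}$. Lemma~\ref{lem:noise} and It\^o's isometry now give the first limit. The second follows from the $L^4$ bound and the expansion $\DLL(y)=v^\top QPQ\,v+o(|v|^2)$.

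If $\Tr(QPQ\,\mathcal C)=0$, then $PQ\Lambda(t)\Sigma=0$ for almost every $t$. Take Laplace transforms, divide by $\widehat k(s)$ and let $s\to+\infty$. This gives $PQ\Sigma=0$. If $\Sigma e=0$, then $e\cdot w(\cdot,y^*)$ is constant, because $m^*$ has full support. By \eqref{eq:poisson}, $e\cdot\ell$ is then constant, so $G$ is affine in the direction $e$ and $Pe=0$. The range of $P$ is therefore contained in that of $\Sigma$. It follows that $PQP=0$, hence $PQ^{1/2}=0$ and $PQ=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bad}}

Suppose that the player moves along a line at unit speed and is now at $p$. Her belief is a trail behind her, and it assigns the mean $Kg(a-p)$ to the cost $z\mapsto g(a-z)$. The maximum of these means over $a$ is a convex function of the belief, whose derivative is the maximizing cost. When the maximum principle fails, $g$ can be chosen so that this cost vanishes in a neighborhood of the player. A much weaker convex term can then steer her within that neighborhood.

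\subsubsection{The profile of the wave}

\begin{lem}\label{lem:profile}
Suppose that $k$ violates the maximum principle. There are $r\in(0,1]$, $s_0\ge4r$, $\beta\in(0,\frac1{10})$ and $0\le g\in C_c^\infty(\R)$, supported in $[2r,\infty)$, with the following properties. Put $\tau=r/100$ and $I=[s_0-2r,s_0+2r]$. Then $\inf_Ik>0$, $Kg(0)=1$, and
\begin{equation}\label{eq:profile}
\sup_{|t|\ge\tau}Kg(t)\le1-9\beta,\qquad
\sup_{t\in\R}\int_0^{s_0+2r}k(s)g(t+s)\,ds\le1-9\beta .
\end{equation}
\end{lem}

\begin{proof}
Let $g_0$ violate \eqref{eq:MP}. For $\gamma$ in a small square $(0,\bar\gamma)^2$, so does
\[
g_\gamma(t)=g_0(t)+(\gamma_1+\gamma_2e^{-t})\mathbf 1_{\{t\ge0\}}.
\]
Since $Kg_\gamma$ tends to zero at $-\infty$, its supremum is attained, and only at negative points. The convex function $\gamma\mapsto\max Kg_\gamma$ is differentiable at some point $\gamma$ of the square. For each maximizer $t$ of $Kg_\gamma$, the vector
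\[
\Bigl(\int_{-t}^\infty k(s)\,ds,\ \ e^{-t}\int_{-t}^\infty k(s)e^{-s}\,ds\Bigr)
\]
is a subgradient, so it does not depend on the maximizer. Its entries are positive because $Kg_\gamma(t)>0$. For two maximizers $t,t'$, the first entry shows that $k=0$ a.e.\ between $-t$ and $-t'$. The second then gives $t=t'$.

Call the maximizer $t_0$, and set $g_1=g_\gamma(t_0+\cdot)/Kg_\gamma(t_0)$. This function vanishes on $(-\infty,|t_0|)$ and has a positive lower bound on $[|t_0|,\infty)$. Moreover, $Kg_1(0)=1$, and the supremum of $Kg_1$ outside any neighborhood of $0$ is less than $1$.

By right-continuity, $k$ has a positive lower bound on some interval $[s_0-3r,s_0+3r]\subset(|t_0|,\infty)$, with $r\le\min(1,|t_0|/3)$. For $g_1$, both suprema in \eqref{eq:profile} are less than $1$, even with $\tau/2$ in place of $\tau$. For the second one, note that when $|t|\le\tau$ the omitted lags in $[s_0+2r,s_0+3r]$ contribute at least a positive constant to $Kg_1(t)$.

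Now convolve $g_1\mathbf 1_{[0,j]}$ with a smooth probability density supported in $[-1/j,1/j]$. For large $j$, the two suprema for the resulting function $g$ are at most those just considered, while $Kg(0)\to1$. Take $j$ large and divide $g$ by $Kg(0)$.
\end{proof}

We fix $T\ge\max(s_0+2,\ 1+\max\supp g)$ with $\|g\|_\infty\int_T^\infty k\le\beta/4$, and put $I_0=[s_0-r/2,s_0+r/2]$. The stability of the wave rests on the following Doeblin estimate, proved in Appendix~\ref{app:doeblin}.

\begin{lem}\label{lem:doeblin}
For each $c_1>0$ there is $C_1>0$ with the following property. Let $\varepsilon>0$ and $t_0\ge T$. Let $\xi$ be bounded and measurable on $[0,t_0]$, and zero on $[0,T]$. Suppose that for each $t\in(T,t_0]$ there is a probability density $q_t$ on $I$ such that
\begin{equation}\label{eq:phase}
q_t\ge c_1\ \text{on }I_0,\qquad\Bigl|\xi_t-\int_Iq_t(s)\,\xi_{t-s}\,ds\Bigr|\le\varepsilon .
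\end{equation}
Then $|\xi_t-\xi_{t'}|\le C_1\varepsilon(1+|t-t'|)$ for all $t,t'\in[0,t_0]$.
\end{lem}

\subsubsection{Construction of the potential}

Choose a smooth $\chi:\R\to[0,1]$, supported in $[-2r,s_0+r]$, with $\chi=1$ on $[-r,s_0-r]$ and $\chi'<0$ on $(s_0-r,s_0+r)$. The smooth function
\[
J(\sigma)=\int_0^\infty k(s)\,\chi(s-\sigma)\,ds
\]
has $J'>0$ on $[-r,r]$. So there is a smooth convex $\Psi:\R\to\R$, with $\Psi''$ bounded, such that
\[
\Psi(0)=0,\qquad|\Psi'|\le3\tau,\qquad\Psi'(J(\sigma))=\sigma\quad\text{for }|\sigma|\le2\tau .
\]
Let $\vartheta:\R\to[0,1]$ be smooth, supported in $[-r,r]$ and equal to $1$ on $[-r/2,r/2]$.

\medskip
\noindent\textbf{A potential on a long circle.}
Let $\mathbb S=\R/L\mathbb Z$. The parameters $L\ge4T$ and $\eta\in(0,1]$ will be chosen later. For $a\in\mathbb S$, define functions on $\mathbb S$ by periodizing
\begin{align*}
g_a(z)&=g(a-z), & U_a(z)&=\vartheta(z-a)\bigl(\tfrac12(z-a)^2-r^2\bigr),\\
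\chi_a(z)&=\chi(a-z), & V_a(z)&=\vartheta(z-a)(z-a).
\end{align*}
For a sub-probability measure $\mu$ on $\mathbb S$, set
\[
F_a(\mu)=\langle g_a,\mu\rangle+\frac\beta3\Bigl[\Psi\bigl(\langle\chi_a-\eta V_a,\mu\rangle\bigr)+\langle\eta U_a-\chi_a,\mu\rangle\Bigr].
\]
This is convex in $\mu$, and $|F_a(\mu)-\langle g_a,\mu\rangle|\le\beta$. Write
\[
\sigma_a=\Psi'\bigl(\langle\chi_a-\eta V_a,\mu\rangle\bigr),\qquad z_a=a+\sigma_a,\qquad\omega=\beta\eta/6 .
\]
The linear derivative of $F_a$ at $\mu$ is
\[
f_a(z)=g_a(z)-\tfrac\beta3(1-\sigma_a)\chi_a(z)+\omega\,\vartheta(z-a)\bigl((z-z_a)^2-2r^2-\sigma_a^2\bigr).
\]
Each of the three terms is minimal at $z_a$. For $|z-a|\le r/2$ we have $g_a(z)=0$ and $\chi_a(z)=\vartheta(z-a)=1$. Therefore
\begin{equation}\label{eq:well}
\begin{aligned}
&f_a(z)-f_a(z_a)=\omega(z-z_a)^2\ \text{ and }\ f_a(z)\le-\omega &&\text{if }|z-a|\le r/2,\\
&f_a(z)-f_a(z_a)\ge\omega\min\bigl(\dist(z,z_a),r\bigr)^2&&\text{for all }z\in\mathbb S .
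\end{aligned}
\end{equation}

Let $\mathcal G\subset\mathbb S$ be a finite set so dense that each $p\in\R$ has a lift $a$ of a point of $\mathcal G$ with $Kg(a-p)\ge1-\beta$. Let $M$ be the convolution of the function $\max$ on $\R^{1+|\mathcal G|}$ with a smooth probability density supported in $(-\beta/2,\beta/2)^{1+|\mathcal G|}$. It is smooth and convex. Its partial derivatives are nonnegative and sum to one, and the derivative in a variable vanishes when that variable is at least $\beta$ below another. Define
\[
F_0(\mu)=M\bigl(1-5\beta,\ (F_a(\mu))_{a\in\mathcal G}\bigr).
\]
Its linear derivative is $f_0=\sum_a\pi_af_a$, where $\pi_a\ge0$ and $\sum_a\pi_a\le1$. Call $a$ \emph{active} if $\pi_a>0$. The properties of $M$ give
\begin{equation}\label{eq:active}
\begin{aligned}
&a\text{ active}\ \Longrightarrow\ \langle g_a,\mu\rangle>1-7\beta,\\
&\max_{a\in\mathcal G}\langle g_a,\mu\rangle\ge1-3\beta\ \Longrightarrow\ \textstyle\sum_a\pi_a=1 .
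\end{aligned}
\end{equation}

\medskip
\noindent\textbf{Transfer to the torus.}
Let $\varphi:\T^d\to[0,1]$ be a smooth function of the first coordinate $x^{(1)}$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\frac34]$. Let $Z(x)=4Lx^{(1)}\bmod L$. Then $Z$ maps $\{\varphi=1\}$ onto $\mathbb S$. To a probability measure $m$ on $\T^d$ we associate $\mu=Z_\#(\varphi m)$.

Let the first component of $\ell$ be $\varphi$. Let the others be $\varphi\cdot(\psi\circ Z)$, for $\psi\in\{g_a,\chi_a,U_a,V_a\}$ and $a\in\mathcal G$. Then $F_0(\mu)=\Phi_0(\langle\ell,m\rangle)$ with $\Phi_0$ smooth and convex on $\R^D$, and
\[
\nabla\Phi_0(\langle\ell,m\rangle)\cdot\ell(x)=\varphi(x)f_0(Z(x)).
\]
The \emph{regret} is the nonnegative Lipschitz function on $\T^d\times\cY$ given by
\[
\cR(x,y)=\nabla\Phi_0(y)\cdot\ell(x)-\min_{x'\in\T^d}\nabla\Phi_0(y)\cdot\ell(x').
\]

\subsubsection{Starting and stopping the wave}

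This part is deterministic. For a continuous path $x:\R\to\T^d$, put $y=k*\ell(x)$ and
\[
\mu_t=\int_0^\infty k(s)\,\varphi(x_{t-s})\,\delta_{Z(x_{t-s})}\,ds,\qquad
\cR_j=\int_{jT}^{(j+1)T}\cR(x_t,y_t)\,dt .
\]
We call $[jT,(j+1)T]$ block $j$. For $t\in[0,T]$, let $\bar x_t=(t/(4L),0,\dots,0)$, so that $\varphi(\bar x_t)=1$ and $Z(\bar x_t)=t$. Given $\zeta>0$, we say that the path is
\begin{itemize}
\item \emph{at rest} at time $t$ if $\int_{t-1/\zeta}^t\varphi(x_s)\,ds\le\zeta$;
\item \emph{launched} in block $j$ if it is at rest at time $jT$ and $\int_0^T\dist(x_{jT+t},\bar x_t)\,dt\le\zeta$.
\end{itemize}
If the path is at rest at time $t$, its past before $t$ contributes a mass of at most
\[
\zeta':=\|k\|_\infty\zeta+\int_{1/\zeta}^\infty k
\]
to $\mu_{t'}$, for every $t'\ge t$. Note that $\zeta'\to0$ as $\zeta\to0$.

\begin{prop}\label{prop:wave}
One can choose $L,\eta,\zeta$ and $\varrho>0$ so that the following holds for every continuous path.
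\begin{enumerate}
\item[(i)] If the path is launched in block $j$, then $\cR_j\le\varrho/2$.
\item[(ii)] If it is launched in two blocks $i<j$, then $\cR_l>\varrho$ for some $l$ with $i<l<j$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Choice of the parameters.}
Apply Lemma~\ref{lem:doeblin} with
\[
c_1=\frac{\inf_Ik}{\|\chi'\|_\infty}\,\min_{|s-s_0|\le3r/4}|\chi'(s)| ,
\]
and fix $\varepsilon>0$ such that
\begin{equation}\label{eq:eps}
C_1\varepsilon(1+T)\le\min\Bigl(\tau,\frac{\beta}{4\|g'\|_\infty}\Bigr).
\end{equation}
Next take a small $h\in(0,r]$, choose $T'\ge T$ with $\int_{T'}^\infty k\le h$, and set
\[
L=4T',\qquad\eta=h^2,\qquad\varrho=\omega h^2/T .
\]
The number $\zeta$ is chosen last, and in particular so that $\zeta'\le h$. Below, the constants $C$ do not depend on $h$, $L$, $\mathcal G$, $\zeta$ or the path. We use the following consequence of $L\ge4T$: if $a$ is lifted to within $L/2$ of $p\in\R$, then $g_a(p-s)=g(a-p+s)$ for $s\in[0,T]$.

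\medskip
\noindent\emph{Proof of (i).}
By a time shift, let $j=0$. Consider first the ideal belief $\bar\mu_t=\int_0^tk(s)\delta_{t-s}\,ds$, for $t\in[0,T]$. Its moment vector $\bar y_t$ lies in $\cY$, because $\ell$ vanishes on $\{\varphi=0\}$.

If $a$ is active for $\bar\mu_t$, then $\int_0^tk(s)g(a-t+s)\,ds>1-7\beta$. By \eqref{eq:profile}, this forces $|a-t|<\tau$ and $t>s_0+2r$. Hence $\langle\chi_a,\bar\mu_t\rangle=J(t-a)$, and so $|z_a-t|\le\|\Psi''\|_\infty\eta$. Since each $f_a(z_a)$ is negative, $\varphi\,f_0\circ Z\ge\sum_a\pi_af_a(z_a)$ everywhere. By \eqref{eq:well},
\[
\cR(\bar x_t,\bar y_t)\le\sum_a\pi_a\bigl(f_a(t)-f_a(z_a)\bigr)\le C\omega h^4 .
\]
The integral of this over $[0,T]$ is at most $\varrho/4$ if $h$ is small.

As $\zeta\to0$, launched paths approach $\bar x$ in $L^1(0,T)$, and $y$ approaches $\bar y$ uniformly on $[0,T]$. Both limits are uniform over launched paths. Since $\cR$ is Lipschitz, (i) holds for small $\zeta$.

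\medskip
\noindent\emph{Proof of (ii).}
Suppose that the path is launched in block $0$ and that $\cR_l\le\varrho$ for $0<l<j$. We must show that it is not at rest at time $jT$.

We construct a real reference path $p_t=t+\xi_t$ on $[0,jT]$, with $\xi=0$ on $[0,T]$. Its tracking error is
\[
e_t=\varphi(x_t)\min\bigl(\dist(Z(x_t),p_t),\tau\bigr)+1-\varphi(x_t).
\]
For $t>T$ we require that \eqref{eq:phase} hold and that
\begin{equation}\label{eq:coercive}
\cR(x_t,y_t)\ge\omega e_t^2 .
\end{equation}
Assume that a bounded measurable $\xi$ with these properties is defined up to some $t_0\in[T,jT]$. This is true for $t_0=T$. We extend $\xi$ by a step of length $h$.

The integral of $e$ over the part of any block that lies in $[0,t_0]$ is at most $h$. For block $0$ this holds when $\zeta$ is small. For the others it follows from \eqref{eq:coercive} and the Cauchy--Schwarz inequality.

Fix $t\in[t_0,t_0+h]$ and put $p=t+\xi_{t_0}$. For $h\le s\le t$, Lemma~\ref{lem:doeblin} gives
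\begin{equation}\label{eq:drift}
|p_{t-s}-(p-s)|=|\xi_{t-s}-\xi_{t_0}|\le C_1\varepsilon(1+s).
\end{equation}
Moreover, for $\psi=g_a$ or $\psi=\chi_a$,
\begin{equation}\label{eq:replace}
\Bigl|\langle\psi,\mu_t\rangle-\int_h^tk(s)\,\psi(p_{t-s})\,ds\Bigr|\le Ch .
\end{equation}
Indeed, the lags $s<h$ and $s>t$ carry masses of at most $\|k\|_\infty h$ and $\zeta'$. For the other lags, use $|\varphi(x_u)\psi(Z(x_u))-\psi(p_u)|\le Ce_u$ and sum over the blocks. The suprema of $k$ over consecutive intervals of length $T$ add up to at most $1/T+\TV(k)$.

\medskip
\noindent\emph{Step 1: the active points are close to $p$.}
Lift $a$ to within $L/2$ of $p$. By \eqref{eq:replace}, \eqref{eq:drift}, \eqref{eq:eps} and the choice of $T$,
\[
\Bigl|\langle g_a,\mu_t\rangle-\int_0^Tk(s)\,g(a-p+s)\,ds\Bigr|\le Ch+\frac\beta4+\frac\beta4\le\beta
\]
for small $h$. The integral is at most $Kg(a-p)$, with equality if $|a-p|\le1$. By \eqref{eq:active} and \eqref{eq:profile}, every active $a$ therefore satisfies $|a-p|<\tau$. By the choice of $\mathcal G$, some $a$ satisfies
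\begin{equation}\label{eq:alive}
\langle g_a,\mu_t\rangle\ge1-2\beta ,
\end{equation}
and so $\sum_a\pi_a=1$.

\medskip
\noindent\emph{Step 2: each well is placed at an average of past phases.}
Let $a$ be active. For $h\le s\le t$, put $\sigma(s)=t+\xi_{t-s}-a$, so that $a-p_{t-s}=s-\sigma(s)$. By \eqref{eq:drift} and \eqref{eq:eps},
\[
|\sigma(s)|\le2\tau+\tau(s-T)_+ .
\]
If also $s\le T'$, then $s-\sigma(s)\in[-2\tau,L/2]$, and hence $\chi_a(p_{t-s})=\chi(s-\sigma(s))$. This equals $1$ for $s$ to the left of $I$ and $0$ for $s$ to the right of $I$. The lags beyond $T'$ have mass at most $h$. Thus \eqref{eq:replace} yields
\[
\bigl|\langle\chi_a-\eta V_a,\mu_t\rangle-\bar J\,\bigr|\le Ch,\qquad
\bar J:=\int_0^{s_0-2r}k(s)\,ds+\int_Ik(s)\,\chi(s-\sigma(s))\,ds .
\]
On $I$ we have $|\sigma(s)|\le2\tau$, and $\chi$ is nonincreasing in the relevant range. Hence $\bar J=J(\bar\sigma)$ for some $|\bar\sigma|\le2\tau$. By the definition of $\Psi$, we get $|\sigma_a-\bar\sigma|\le Ch\le\varepsilon$ for small $h$.

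The equation $\bar J-J(\bar\sigma)=0$ reads
\[
\int_Ik(s)\Bigl(\int_0^1\bigl|\chi'\bigl(s-(1-u)\bar\sigma-u\sigma(s)\bigr)\bigr|\,du\Bigr)\bigl(\sigma(s)-\bar\sigma\bigr)\,ds=0 .
\]
After normalizing the weight, this becomes $\bar\sigma=\int_Iq^a(s)\sigma(s)\,ds$. Here $q^a$ is a probability density on $I$, and $q^a\ge c_1$ on $I_0$. Consequently,
\[
\Bigl|z_a-t-\int_Iq^a(s)\,\xi_{t-s}\,ds\Bigr|\le\varepsilon .
\]
For $t\in(t_0,t_0+h]$, define $p_t=\sum_a\pi_az_a$ and $\xi_t=p_t-t$. Then \eqref{eq:phase} holds with $q_t=\sum_a\pi_aq^a$.

\medskip
\noindent\emph{Step 3: the regret controls the tracking error.}
For active $a$ we have $|z_a-p|\le4\tau$. Hence $|p_t-a|\le5\tau$ and $|p_t-z_a|\le8\tau$. If $\dist(z,p_t)\le25\tau$, the first line of \eqref{eq:well} gives
\[
f_0(z)-f_0(p_t)=\omega\sum_a\pi_a\bigl((z-z_a)^2-(p_t-z_a)^2\bigr)=\omega(z-p_t)^2 .
\]
For all other $z$, \eqref{eq:well} gives $f_0(z)-f_0(p_t)\ge\omega(17^2-8^2)\tau^2\geq\omega\tau^2$. Also $f_0(p_t)\le-\omega$, and $p_t$ is the image under $Z$ of a point where $\varphi=1$. Therefore
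\begin{align*}
\cR(x_t,y_t)&\ge\varphi(x_t)\bigl(f_0(Z(x_t))-f_0(p_t)\bigr)-\bigl(1-\varphi(x_t)\bigr)f_0(p_t)\\
&\ge\omega\Bigl[\varphi(x_t)\min\bigl(\dist(Z(x_t),p_t),\tau\bigr)^2+1-\varphi(x_t)\Bigr]\ge\omega e_t^2 ,
\end{align*}
where the last step is Jensen's inequality. This is \eqref{eq:coercive}.

After finitely many steps, $\xi$ is defined on $[0,jT]$. At $t=t_0=jT$, inequality \eqref{eq:alive} shows that $\mu_{jT}$ has mass at least $1/(2\|g\|_\infty)$. For small $h$ this exceeds $\zeta'$, so the path is not at rest at time $jT$.
\end{proof}

\subsubsection{The stationary law}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
Fix the parameters given by Proposition~\ref{prop:wave}.

\medskip
\noindent\emph{Step 1: the game and its equilibrium.}
For $c=\frac12|\alpha|^2$ and a frozen cost $f$, the HJB equation is $\Delta u-\frac12|\nabla u|^2+f=\mathcal E(f)$. The substitution $\psi=e^{-u/2}$ shows that
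\begin{equation}\label{eq:rayleigh}
\mathcal E(f)=\min_{\|\psi\|_{L^2}=1}\int\bigl(2|\nabla\psi|^2+f\psi^2\bigr)\,dx ,
\end{equation}
and that the optimal invariant law is $\psi^2dx$ for the minimizer $\psi$.

Let $m^*$ be this law for $f=\kappa_0\varphi$. A test function supported in $\{\varphi=0\}$ shows that $\kappa_0\langle\varphi,m^*\rangle$ is bounded independently of $\kappa_0$. Fix $\kappa_0$ so large that
\begin{equation}\label{eq:home}
\langle\varphi,m^*\rangle\le\min\Bigl(\frac{\zeta^2}2,\frac1{4\|g\|_\infty}\Bigr).
\end{equation}
Put $y^*=\langle\ell,m^*\rangle$. By \eqref{eq:active}, no point is active at $m^*$, so $\nabla\Phi_0(y^*)=0$. For $\kappa\ge1$, define
\[
\Phi(y)=\kappa\,\Phi_0(y)+\kappa_0\,y^{(1)}+\tfrac12|y-y^*|^2 .
\]
This function is smooth and strongly convex, and $\nabla\Phi(y^*)\cdot\ell=\kappa_0\varphi$. Hence $m^*$ is the Nash equilibrium for every $\kappa$.

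For $y\in\cY$, the cost $f^y=\nabla\Phi(y)\cdot\ell$ differs from $\kappa\nabla\Phi_0(y)\cdot\ell$ by a quantity bounded independently of $\kappa$. In \eqref{eq:rayleigh}, take a test function supported in a ball of radius of order $\kappa^{-1/3}$ around a minimum point of $f^y$. This gives $0\le\mathcal E(f^y)-\min f^y\le C\kappa^{2/3}$. Thus
\begin{equation}\label{eq:semi}
\bigl|f^y(x)-\mathcal E(f^y)-\kappa\,\cR(x,y)\bigr|\le C_2\,\kappa^{2/3}\qquad\text{on }\T^d\times\cY,
\end{equation}
with $C_2$ independent of $\kappa$.

\medskip
\noindent\emph{Step 2: the likelihood of a block.}
Consider a stationary regime, and condition on its past up to time $0$. By Girsanov's theorem, the law of $(X_t)_{0\le t\le T/\lambda}$ has a density $\mathcal D$ with respect to the law of $X_0+\sqrt2\,W$, where
\[
\log\mathcal D=-\frac12\int_0^{T/\lambda}\nabla u^{Y_t}(X_t)\cdot dX_t-\frac14\int_0^{T/\lambda}|\nabla u^{Y_t}(X_t)|^2\,dt .
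\]
It\^o's formula and the HJB equation turn this, in slow time, into
\[
\log\mathcal D=-\frac12\Bigl[u^{y_t}(x_t)\Bigr]_0^T+\frac12\int_0^T\nabla_yu^{y_t}(x_t)\cdot\dot y_t\,dt
-\frac1{2\lambda}\int_0^T\bigl(f^{y_t}(x_t)-\mathcal E(f^{y_t})\bigr)\,dt .
\]
The first two terms together are bounded by a constant $C_\kappa$ independent of $\lambda$. By \eqref{eq:semi},
\begin{equation}\label{eq:density}
\Bigl|\log\mathcal D+\frac{\kappa\,\cR_0}{2\lambda}\Bigr|\le C_\kappa+\frac{C_2T\kappa^{2/3}}{2\lambda}.
\end{equation}

Under the Brownian law, for small $\lambda$ and any starting point, the event $\int_0^T\dist(x_t,\bar x_t)\,dt\le\zeta$ has probability at least $e^{-C_3/\lambda}$, with $C_3$ independent of $\kappa$. To see this, put $\zeta_1=\zeta/(2T)$ and work in the original time, where the target moves at speed at most $1$. Require the path to be within $\zeta_1/2$ of the target at each positive integer time, and within $\zeta_1$ of it at all times after $1$. Each of the $\lceil T/\lambda\rceil$ unit steps succeeds with a probability bounded below. The first one contributes at most $\lambda\sqrt d\le\zeta/2$ to the integral.

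\medskip
\noindent\emph{Step 3: the player is almost never at rest.}
Let $\mathsf{Rest}$ be the event that the path is at rest at time $0$, and $\mathsf{Launch}$ the event that it is launched in block $0$. Step~2 and Proposition~\ref{prop:wave}(i) give
\begin{align*}
\PP(\mathsf{Launch})&\ge\PP(\mathsf{Rest})\exp\Bigl(-C_\kappa-\frac1\lambda\Bigl[\frac{\kappa\varrho}4+\frac{C_2T\kappa^{2/3}}2+C_3\Bigr]\Bigr),\\
\PP(\cR_0>\varrho)&\le\exp\Bigl(C_\kappa-\frac1\lambda\Bigl[\frac{\kappa\varrho}2-\frac{C_2T\kappa^{2/3}}2\Bigr]\Bigr).
\end{align*}
By Proposition~\ref{prop:wave}(ii), among any $j$ consecutive blocks the number of launches exceeds the number of blocks with regret above $\varrho$ by at most one. Take expectations, divide by $j$ and let $j\to\infty$. By stationarity,
\[
\PP(\mathsf{Launch})\le\PP(\cR_0>\varrho).
\]
Fix $\kappa$ with $\kappa\varrho/4\ge C_2T\kappa^{2/3}+C_3+1$. The three inequalities then give
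\[
\PP(\mathsf{Rest})\le e^{2C_\kappa-1/\lambda}.
\]

\medskip
\noindent\emph{Step 4: conclusion.}
By stationarity and the definition of rest,
\[
\langle\varphi,\rho_\lambda^X\rangle=\zeta\,\E\int_{-1/\zeta}^0\varphi(x_t)\,dt\ge\zeta^2\bigl(1-\PP(\mathsf{Rest})\bigr)\ge\tfrac34\zeta^2
\]
for small $\lambda$. With \eqref{eq:home}, this gives $\cw_1(\rho_\lambda^X,m^*)\ge\zeta^2/(4\|\nabla\varphi\|_\infty)$. The distance between the joint laws is at least the distance between their first marginals.

We also obtain $|\E Y_0-y^*|\ge\zeta^2/4$, because $\E Y_0=\langle\ell,\rho^X_\lambda\rangle$. By \eqref{eq:noisy} and Lemma~\ref{lem:noise}, $\E[Y_0-B(Y_0)]=O(\sqrt\lambda)$. Hence $\E|B(Y_0)-y^*|\ge\zeta^2/8$ for small $\lambda$. In this game,
\[
\DLL(y)=\frac12\int|\nabla u^y-\nabla u^*|^2\,d(m^*+\widehat\rho_y).
\]
This function is continuous, and it vanishes only where $B(y)=y^*$. By compactness, $|B(y)-y^*|\le\zeta^2/16+C\DLL(y)$ on $\cY$. Taking expectations gives the lower bound on the divergence.
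\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:br}}\label{app:br}

\begin{proof}
The minimizer defining $H$ is a $C^1$ function of $(x,p)$, so $H$ is $C^2$. Fix $q>d$, and let $\mathcal X$ be the space of mean-zero functions in $W^{2,q}(\T^d)$. It embeds in $C^{1,a}$ for some $a>0$. Therefore
\[
(u,\gamma,\theta)\longmapsto\Delta u+H(\cdot,\nabla u)+\theta\cdot\ell-\gamma
\]
is $C^2$ from $\mathcal X\times\R\times\R^D$ to $L^q$. Its derivative in $(u,\gamma)$ is
\[
(\psi,\gamma')\longmapsto\Delta\psi+H_p(\cdot,\nabla u)\cdot\nabla\psi-\gamma' .
\]
This is a compact perturbation of the isomorphism $(\psi,\gamma')\mapsto\Delta\psi-\gamma'$, and it is injective by the strong maximum principle. Hence it is an isomorphism. Together with Schauder estimates, this gives the solution of the Poisson equation used in the proof of Theorem~\ref{thm:good}.

By the implicit function theorem, $\theta\mapsto(u_\theta,G(\theta))$ is $C^2$. The regularity of $b$ follows. Let $w(\cdot,y)$ be $\nabla_\theta u_\theta$ evaluated at $\theta=\nabla\Phi(y)$. Differentiating \eqref{eq:HJB} gives $\Delta w+b\cdot\nabla w=\nabla G(\theta)-\ell$. Integration against $\widehat\rho_y$ shows that $\nabla G(\theta)=B(y)$, which proves \eqref{eq:poisson}. The maps $y\mapsto u^y$ and $y\mapsto w(\cdot,y)$ are $C^1$ into $W^{2,q}$. They are locally bounded in $C^{2,a}$ by Schauder estimates, and so are continuous into $C^2$. The function $G$ is concave because it is an infimum of costs that are affine in $\theta$.

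Finally, subtract the HJB equations for $\theta=\nabla\Phi(y)$ and $\theta^*=\nabla\Phi(y^*)$, and use the invariance of $\widehat\rho_y$:
\[
\int\mathcal B(x,\nabla u^y,\nabla u^*)\,d\widehat\rho_y=G(\theta)-G(\theta^*)-(\theta-\theta^*)\cdot B(y).
\]
Adding the identity with $y$ and $y^*$ exchanged gives \eqref{eq:LL}.
\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\begin{proof}
\emph{Step 1: the measures $\nu_a$.}
Let $g$ range over the nonnegative functions in $C_c([0,\infty))$, extended by zero. Let $\nu$ range over the sub-probability measures on $[0,\infty)$, which form a convex weak-$*$ compact set. The restriction of $Kg$ to $[0,\infty)$ is continuous with compact support. The minimax theorem \cite{Sion} and \eqref{eq:MP} give
\[
\max_\nu\inf_g\Bigl(\int Kg\,d\nu-Kg(-a)\Bigr)=\inf_g\Bigl(\sup_{t\ge0}Kg(t)-Kg(-a)\Bigr)\ge0 .
\]
For a maximizer $\nu_a$, this says that $\int_0^\infty g(t)\bigl((\nu_a*k)(t)-k(a+t)\bigr)\,dt\ge0$ for all such $g$. So \eqref{eq:sweep} holds almost everywhere, and then everywhere by right-continuity.

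\medskip
\noindent\emph{Step 2: the limit $a\to0$.}
Let $\sigma_a=\nu_a*k-k(a+\cdot)\ge0$ on $[0,\infty)$, and let $k_a=\int_0^ak$. Then $\int\sigma_a\le k_a$. Taking Laplace transforms,
\[
\widehat k(s)\bigl(e^{as}-\widehat\nu_a(s)\bigr)=\int_0^ae^{s(a-t)}k(t)\,dt-\widehat\sigma_a(s).
\]
For fixed $s>0$, it follows that
\[
\widehat k(s)\bigl(as+1-\widehat\nu_a(s)\bigr)=k_a-\widehat\sigma_a(s)+O(a^2).
\]
Both $as+1-\widehat\nu_a(s)$ and $k_a-\widehat\sigma_a(s)$ are Bernstein functions. Divide them by $a+1-\widehat\nu_a(1)\ge a$, and call the results $\phi_1^a$ and $\phi_2^a$. Then $\phi_1^a(1)=1$ and $\widehat k\,\phi_1^a=\phi_2^a+O(a)$.

The functions $\phi_1^a$ are nonnegative, nondecreasing and concave, so $\phi^a_1(s)\le\max(1,s)$. Along a sequence $a\to0$ they converge pointwise to a Bernstein function $\phi_1$ with $\phi_1(1)=1$. Then $\phi_2^a$ converges to $\widehat k\,\phi_1$, which is therefore a nonzero Bernstein function.
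\end{proof}

\section{Proof of Lemma~\ref{lem:doeblin}}\label{app:doeblin}

\begin{proof}
Write $I=[s_1,s_2]$, so that $0<s_1<s_2\le T$. We may assume that $c_1|I_0|\le1$. Extending $\xi$ beyond $t_0$ by $\xi_t=|I_0|^{-1}\int_{I_0}\xi_{t-s}\,ds$, we may also assume that \eqref{eq:phase} holds for all $t>T$.

For $t\ge T$, let $\overline\xi_t$ and $\underline\xi_t$ be the supremum and infimum of $\xi$ on $[t-s_2,t]$, and put $O_t=\overline\xi_t-\underline\xi_t$. Induction over steps of length $s_1$ gives
\begin{equation}\label{eq:comparison}
\underline\xi_t-\varepsilon\lceil u/s_1\rceil\le\xi_{t+u}\le\overline\xi_t+\varepsilon\lceil u/s_1\rceil,\qquad u\ge0 .
\end{equation}
So it suffices to prove that $O_t\le C\varepsilon$.

Let $\mathsf p=c_1\mathbf 1_{I_0}$. Choose $j\ge2$ and $S>s_2+1$ such that $[S-s_2-1,S]$ lies in the interior of $jI_0$. On this interval, $\mathsf p^{*j}\ge\gamma$ for some $\gamma\in(0,1)$. Put $\varepsilon'=\varepsilon\lceil S/s_1\rceil$. By \eqref{eq:comparison}, the functions
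\[
v^+=\xi-\underline\xi_t+\varepsilon',\qquad v^-=\overline\xi_t+\varepsilon'-\xi
\]
are nonnegative on $[t-s_2,t+S]$. By \eqref{eq:phase}, the functions $\widetilde v^\pm=v^\pm\mathbf 1_{(t,t+S]}$ satisfy $\widetilde v^\pm\ge\mathsf p*\widetilde v^\pm-\varepsilon$ on $(-\infty,t+S]$. Iterating $j$ times gives
\[
v^\pm(u)\ge\gamma\int_t^{t+1}v^\pm-j\varepsilon\qquad\text{for }u\in[t+S-s_2,t+S].
\]
Add the inequality for $v^+$ at one point to the inequality for $v^-$ at another. Since $v^++v^-\ge O_t$, we obtain
\[
O_{t+S}\le(1-\gamma)O_t+2\varepsilon'+2j\varepsilon .
\]
Finally, \eqref{eq:comparison} at time $T$ shows that $O_t\le2\varepsilon'$ for $t\in[T,T+S]$. Hence $O_t\le C\varepsilon$ for all $t\ge T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLRW} Y.~Bai, M.~Lauri\`ere, Z.~Ren and S.~Wang. Self-fictitious-play for potential monotone ergodic mean-field games. arXiv:2608.15258, 2026.

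\bibitem{BLR} M.~Bena\"im, M.~Ledoux and O.~Raimond. Self-interacting diffusions. \emph{Probab. Theory Related Fields}, 122:1--41, 2002.

\bibitem{BMP} A.~Benveniste, M.~M\'etivier and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{CH} P.~Cardaliaguet and S.~Hadikhanloo. Learning in mean field games: the fictitious play. \emph{ESAIM Control Optim. Calc. Var.}, 23:569--591, 2017.

\bibitem{CN} Ph.~Cl\'ement and J.~A. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. \emph{SIAM J. Math. Anal.}, 12:514--535, 1981.

\bibitem{DJL} K.~Du, Y.~Jiang and J.~Li. Empirical approximation to invariant measures for McKean--Vlasov processes: mean-field interaction vs self-interaction. arXiv:2112.14112.

\bibitem{DRSW} K.~Du, Z.~Ren, F.~Suciu and S.~Wang. Self-interacting approximation to McKean--Vlasov long-time limit: a Markov chain Monte Carlo method. arXiv:2311.11428.

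\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.

\bibitem{GLS} G.~Gripenberg, S.-O. Londen and O.~Staffans. \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem{Hunt} G.~A. Hunt. Markoff processes and potentials II. \emph{Illinois J. Math.}, 1:316--369, 1957.

\bibitem{KS} A.~Kharitenko and C.~W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

\bibitem{Kingman} J.~F.~C. Kingman. \emph{Regenerative Phenomena}. Wiley, 1972.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

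\bibitem{SSV} R.~L. Schilling, R.~Song and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, second edition, 2012.

\bibitem{SC} P.~Seiler and J.~Carrasco. Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{ZF} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6:89--108, 1968.

\end{thebibliography}

\end{document}
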